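# Learning from Weak Signals in Hierarchical Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in an $M$-ary relay tree pass one-bit messages upward to decide between two hypotheses. We ask how many leaf agents are needed when the two error probabilities of a leaf add up to $1-\delta$, with $\delta$ small. After one recentering step, the majority rule (with alternating tie-breaking if $M$ is even) needs $O(\delta^{-\rho_M})$ leaves, for an explicit exponent $\rho_M$. For every sufficiently large $M$, we prove that no strategy does better, even if each agent has its own rule. For every odd $M$, we prove the same among strategies with one rule per level. The error probabilities of Bayesian agents, in contrast, follow a chaotic map of the interval, whose Lyapunov exponent determines how many leaves they typically need. For every odd $M$ and every large even $M$, this number exceeds the optimum by a power of $1/\delta$.

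## I. Introduction

Consider a hierarchy in which every supervisor hears one bit from each of $M$ subordinates and reports one bit upward. Only the $N$ agents at the bottom observe the world, and the agent at the top must choose between two hypotheses. Zhang, Chong, Pezeshki, Moran, and Howard [1] compare two kinds of supervisor.

- *Majority dominance:* the supervisor reports the majority opinion. For even $M$, ties may be broken in opposite directions at consecutive levels.
- *Bayesian likelihood-ratio test:* the supervisor reports the hypothesis that is more probable given what it has heard.

For odd $M$ and leaves of fixed quality, they find that both rules give the best possible decay of the error probability in $N$. In this sense, nothing is lost when each agent simply tries to be right.

A large organization is most needed, however, when its members know very little. How fast must it grow as their signals fade? Which rules minimize this growth? Is it still harmless for each agent to minimize its own error probability?

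### A. Related Work

*1) Relay trees.* Kanoria and Montanari [2] and Zhang *et al.* [1] study the decay rate for fixed leaves. The estimate of the required number of leaves in [1] needs leaf error probabilities below $1/\binom{M}{\lceil M/2\rceil}$, so it does not cover weak signals. For $M=2$, fading signals are considered in [3]. Also for $M=2$, [4] shows that the Bayesian strategy can be suboptimal at height three, and asks about larger $M$ and about rules that vary within a level. In a star network, identical local rules achieve the optimal error exponent [5]. That does not suffice here, because any gain from unequal rules would compound over the levels.

*2) Probability amplification.* Our problem is related to the amplification problem of Moore and Shannon [6]. Valiant [7] amplifies a small bias by iterating a formula near a repelling fixed point. Boppana [8] proves this construction optimal for two-input AND and OR gates, using a weighted differential inequality; see also [9]. We borrow both methods. The closest result is that of Gupta and Mahajan [10], who show that majority is an optimal amplifier over the monotone three-input gates. These results allow trees of any shape, but we know of no sharp result for larger fan-in. The slope of the majority function also governs formulas with noisy gates of odd fan-in [11] and noisy majority trees [12]. We have not found the weak-signal dynamics of Bayesian agents in the literature.

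### B. Contributions

Let $M\ge3$, let $\delta$ be the advantage of a leaf, and let $\kappa_M$ and $\rho_M=\ln M/\ln\kappa_M$ be defined by (2) below.

1. Recentered majority, alternating if $M$ is even, needs $O(\delta^{-\rho_M})$ leaves (Theorem 1).
2. For almost every Type I error probability at the leaves, Bayesian agents need $\delta^{-\ln M/\chi_M+o(1)}$ leaves, where $\chi_M$ is the Lyapunov exponent of an explicit map (Theorem 2).
3. There is an $M_0$ such that, for $M\ge M_0$, every strategy needs $\Omega(\delta^{-\rho_M})$ leaves. For strategies with one rule per level, this holds for every odd $M$ (Theorem 3). Our proof gives no numerical value for $M_0$.
4. We have $\chi_M<\ln\kappa_M$ for every odd $M$, and $\ln\kappa_M-\chi_M\sim(\pi-2)/(6\pi M)$ for both parities (Theorem 4).

## II. Problem Formulation

The hypotheses $H_0$ and $H_1$ are equally likely. (With fixed unequal priors and small $\delta$, no $M$ leaf messages can overturn the prior, so Bayesian agents never learn.) The tree has branching factor $M\ge3$, height $k$, and $N=M^k$ leaves. The leaf messages are conditionally independent bits with Type I and Type II error probabilities $\alpha_0$ and $\beta_0$. Thus a leaf sends 1 with probability $x=\alpha_0$ under $H_0$, and with probability $y=1-\beta_0=x+\delta$ under $H_1$.

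For any message, we call the difference between these two probabilities its *gap*. The total error probability $P_N$ at the root satisfies $1-2P_N=\text{gap}$.

A *strategy* gives each nonleaf agent a rule $f:\{0,1\}^M\to[0,1]$, its probability of sending 1. Agents randomize independently, and the rules may depend on $x$ and $\delta$. A strategy is *level-uniform* if agents at the same level share a rule. The Bayesian strategy uses the unit-threshold likelihood-ratio test everywhere, with ties resolved in favor of $H_0$.

Fix $x\in(0,1)$ and $\epsilon\in(0,1/2)$. Let $N^*$, $N^{\rm u}$, and $N^{\rm B}$ be the least $N$ for which $P_N\le\epsilon$ is achieved by an arbitrary, a level-uniform, and the Bayesian strategy, respectively. In statements about $\delta\to0$, constants may depend on $M$, $x$, and $\epsilon$.

Write $\bar p=1-p$. *Rule $j$* sends 1 when at least $j$ children do. It turns a common input probability $p$ into $B_j(p)=\mathbb P(\mathrm{Bin}(M,p)\ge j)$, and

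$$B_j'(p)=M\binom{M-1}{j-1}p^{j-1}\bar p^{\,M-j},\qquad B_{M+1-j}(\bar p)=1-B_j(p).\tag{1}$$

Put $m=\lceil M/2\rceil$. Define $p_*$, $\kappa=\kappa_M$, and $\rho_M$ by

$$B_m(p_*)=1-p_*,\qquad \kappa=B_m'(p_*),\qquad \rho_M=\frac{\ln M}{\ln\kappa}.\tag{2}$$

For odd $M$ we have $p_*=1/2$. For example, $\rho_3\approx2.71$, $\rho_4\approx2.67$, and $\rho_5\approx2.56$.

We use two standard facts. First, for integers $0<i<r$ [13, Ch. 10],

$$\sqrt{\frac{r}{8i(r-i)}}\le\binom ri\Big(\frac ir\Big)^i\Big(1-\frac ir\Big)^{r-i}\le\sqrt{\frac{r}{2\pi i(r-i)}}.\tag{3}$$

Second, the median of a beta law lies between its mode and its mean [14]. So, for $1<j<M$,

$$B_j^{-1}(1/2)\ \text{ lies between }\ \frac{j-1}{M-1}\ \text{ and }\ \frac{j}{M+1}.\tag{4}$$

In particular, it lies in $I_j=(\frac{j-1}M,\frac jM)$. It follows that $p_*\in I_m$, $p_*\le1/2$, and $\kappa\sim\sqrt{2M/\pi}$.

## III. Required Number of Agents: Majority Dominance

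In the *recentered majority strategy*, an agent at level 1 sends 1 with probability $p_*(X+1-x-\delta/2)$, where $X$ is the message of its first child. Its probabilities of sending 1 under the two hypotheses are then $p_*\mp p_*\delta/2$. Higher levels use rules $m$ and $M+1-m$ in turn. For odd $M$ both are majority, and for even $M$ this is the alternating strategy of [1].

**Theorem 1.** *The recentered majority strategy achieves $P_N\le\epsilon$ with $N=O(\delta^{-\rho_M})$.*

*Proof.* Two levels apply the increasing map $H=B_{M+1-m}\circ B_m$. By (1), $H(p_*)=p_*$ and $H'(p_*)=\kappa^2$. For $K\sim\mathrm{Bin}(M,p)$ and $q=B_j(p)$,

$$p\bar pB_j'(p)=q\bar q\,\big(\mathbb E[K\mid K\ge j]-\mathbb E[K\mid K<j]\big)>q\bar q.$$

Hence $H'>1$ at every fixed point in $(0,1)$. Therefore $\kappa>1$, the point $p_*$ is the only such fixed point, and the orbits on its two sides tend to 0 and 1.

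By linearization at $p_*$, the points $p_*\mp p_*\delta/2$ reach a fixed distance from $p_*$ within $\ln(1/\delta)/\ln\kappa^2+O(1)$ iterations. A bounded number of further iterations makes both error probabilities at most $\epsilon$. The height is thus $\ln(1/\delta)/\ln\kappa+O(1)$. ∎

## IV. Required Number of Agents: Bayesian Likelihood-Ratio Test

Let $x_k<y_k$ be the probabilities that a Bayesian agent at level $k$ sends 1, and let $\delta_k=y_k-x_k$. Define

$$T(p)=B_{\lceil Mp\rceil}(p),\qquad 0<p<1.$$

We call the intervals $I_j$ *branches* and the points $1/M,\dots,(M-1)/M$ *break points*.

Let $\lambda=\inf T'$. Since $B_j'$ is log-concave, $\lambda$ is the least of the numbers $M\binom Mj(j/M)^j(1-j/M)^{M-j}$. By (3), $\lambda\ge\sqrt{M/2}>1$. Direct evaluation gives $\lambda=15/8$ for $M=6$ and $\lambda>2$ for $M=7,8$. So $\lambda>2$ for all $M\ge7$.

**Lemma 1.** *If $x_k$ and $y_k$ lie in the same branch, then $(x_{k+1},y_{k+1})=(T(x_k),T(y_k))$. In all cases, $\delta_{k+1}\ge\delta_k(9-\delta_k^2)/8$.*

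*Proof.* The Bayesian test is a threshold rule, and it maximizes the gap among all rules. By (1), $B_{i+1}'(p)>B_i'(p)$ exactly when $p>i/M$. Thus $B_j'$ is strictly the largest of these derivatives on $I_j$, which proves the first claim.

For the second, assume by symmetry that $x_k+y_k\le1$. Consider the rule that applies either OR or majority to three children, each with probability $1/2$. Its gap is

$$\int_{x_k}^{y_k}\tfrac32(1-p^2)\,dp\ge\delta_k(9-\delta_k^2)/8.\qquad∎$$

We use the following results on piecewise $C^2$ interval maps with $\inf|T'|>1$ [15], [16]. There are finitely many ergodic absolutely continuous invariant probability measures, and at least one. Each has a density of bounded variation that is positive almost everywhere on its support. The supports are finite unions of intervals and have disjoint interiors. Almost every orbit enters one of them.

**Proposition 1.** *Up to the reflection $p\mapsto\bar p$, the map $T$ has exactly one such measure $\mu$.*

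*Proof.* Away from the break points, $T$ commutes with the reflection. Let $J$ be a longest interval in a support. An interval in the support with no interior break point is mapped onto an interval in the support at least $\lambda$ times as long. So $J$ has an interior break point.

If $M\ge7$, then $\lambda>2$, so $J$ has two interior break points and contains the branch between them. By (4), $1/2$ is interior to the support. This holds for every support, so there is only one.

If $M\le6$, evaluation shows that all one-sided limits of $T$ at break points lie in $[7/27,20/27]$. The first and last branches move points away from 0 and 1. Hence all supports lie in this interval. For $M=3,4,5$, it contains only one break point up to reflection, and the claim follows.

For $M=6$, suppose that $1/2$ is not interior to the support. After reflection, $1/3$ is the only interior break point of $J$. The part of $J$ to its right has length at most $8|J|/15$, so the part to its left has length at least $7|J|/15$. The image of the left part ends at $473/729\in(1/2,2/3)$, and therefore has no interior break point. The next image has length at least $7\lambda^2|J|/15>|J|$, a contradiction. So $1/2$ is again interior to every support. ∎

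Since $T'(\bar p)=T'(p)$, the Lyapunov exponent $\chi_M=\int\ln T'\,d\mu$ is well defined.

**Theorem 2.** *For almost every $x$ and every $\epsilon\in(0,1/2)$, we have $N^{\rm B}=\delta^{-\ln M/\chi_M+o(1)}$.*

*Proof.* Preimages of null sets under $T$ are null. By the ergodic theorem, almost every $x$ therefore satisfies $\ln(T^k)'(x)=k\chi_M+o(k)$. The invariant density is bounded, so the Borel–Cantelli lemma lets us assume also that $T^k(x)$ is never a break point, and is at distance at least $k^{-2}$ from all of them for large $k$.

Let $k_\delta$ be the first level at which $x_k$ and $y_k$ do not share a branch. By Lemma 1, $x_k=T^k(x)$ and $\delta_k\le\lambda^{k-k_\delta}$ for $k\le k_\delta$. Moreover $k_\delta\to\infty$ as $\delta\to0$. These gaps have bounded sum, and $\ln T'$ is Lipschitz on each branch. Hence the mean value theorem gives

$$\ln\delta_{k_\delta}=\ln\delta+\ln(T^{k_\delta})'(x)+O(1).$$

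A break point lies in $[x_{k_\delta},y_{k_\delta}]$, so $k_\delta^{-2}\le\delta_{k_\delta}\le1$. It follows that $k_\delta\sim\ln(1/\delta)/\chi_M$.

The gap cannot reach $1-2\epsilon$ before level $k_\delta-O(1)$. By Lemma 1, it does so by level $k_\delta+O(\ln k_\delta)$. ∎

## V. Asymptotic Optimality of Fusion Rules

One level can multiply a small gap by nearly $M$, for example by applying OR to rare messages. To show that such gains cannot be sustained, we measure gaps against the weight

$$\psi(p)=(4p\bar p)^{2/3}.$$

For rule $j$, put $q=B_j(p)$ and $v=2q-1$, and define

$$G=\psi(p)B_j'(p),\qquad R_j=\frac{G}{\psi(q)}=\frac{G}{(1-v^2)^{2/3}}.$$

We regard $G$ and $R_j$ as functions of $v$, and their derivatives are taken in $v$. By (1), it suffices to consider $j\le m$.

Let $n=M+1/3$ and $l=M+1-j$. The maximum $G_j$ of $G$ is attained at $p_j=(j-1/3)/n$; let $v_j$ be the corresponding value of $v$. With the exponent $2/3$, this point is the approximate beta median of [17], so we expect $v_j$ to be small. Set

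$$W_j=G_j\sqrt{\pi/(2n)}\,(4p_j\bar p_j)^{-1/6}.$$

**Lemma 2.** *Let $2\le j\le m$.*

*(i) Every local maximum of $R_j$ in $(-1,1)$ is global.*

*(ii) $G''\le-\pi G_j/(2W_j^2)$ and $|v_j|\le W_j-1$.*

*(iii) $\ln W_j\le\frac1{36}\big(\frac1j+\frac1l-\frac1{j+l}\big)+\frac1{50}\big(\frac1{j^2}+\frac1{l^2}\big)$.*

*(iv) If $j<m$, then $\ln(G_{j+1}/G_j)\ge\frac1{10}\big(\frac1j-\frac1{M-j}\big)$.*

Appendix A contains the proof.

### A. Oddary Case

**Proposition 2.** *If $M$ is odd, then $\psi(p)B_j'(p)\le\kappa\psi(B_j(p))$ for all $j$ and $p$. The inequality is strict for almost every $p$.*

*Proof.* The function $R_m$ is even, and $R_m(0)=G_m=\kappa$. Lemma 2(iii) gives $\ln W_m<0.031$, so by (ii),

$$(\ln R_m)''(0)\le\tfrac43-\pi/(2W_m^2)<0.$$

By (i), $R_m\le\kappa$. Since $R_m$ is analytic and nonconstant, equality holds only on a null set.

For $j=1$, the arithmetic–geometric mean inequality and $W_m\ge1$ give

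$$R_1=M\Big(\frac{\bar p^{\,(M-1)/2}}{1+\bar p+\dots+\bar p^{\,M-1}}\Big)^{2/3}\le M^{1/3}<\sqrt{2n/\pi}\le\kappa.\tag{5}$$

Now let $2\le j<m$, so that $l\ge j+2$. Part (iii) gives $\ln W_j<0.0225$ for $j=2$ and $\ln W_j\le0.055/j$ for $j\ge3$. Hence $W_j-1\le\min\{0.023,1/(17j)\}$, and (ii) gives $G''\le-\frac32G_j$. With $z=|v-v_j|$, we obtain

$$G\le G_j(1-\tfrac34z^2),\qquad |G'|\ge\tfrac32G_jz.$$

At $v=\pm1/3$ we have $z\ge0.31$, so $|G'/G|>1/2$. The derivative of $\frac23\ln(1-v^2)$ has absolute value exactly $1/2$ there. Thus $R_j$ is increasing at $-1/3$ and decreasing at $1/3$, and by (i) its global maximum lies between these points. On that interval,

$$\ln\frac{R_j}{G_j}\le-0.75(v-v_j)^2+0.71v^2\le14v_j^2\le\frac{14}{289j^2}<\frac1{10j(j+1)}\le\ln\frac{\kappa}{G_j}.$$

The last step uses (iv) and $M-j\ge j+1$. ∎

### B. Evenary Case

For even $M$ we have $p_*\ne1/2$, and the weight needs a small correction.

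**Proposition 3.** *For large even $M$ there is a positive $\tau=O(1/M)$ such that $\Psi(p)=\psi(p)e^{-\tau|1-2p|}$ has the following property. Along any sequence of triples $(M,j,p)$ with $M\to\infty$, $p\to1/2$, and $B_j(p)\to1/2$, we eventually have $\Psi(p)B_j'(p)\le\kappa\Psi(B_j(p))$.*

*Proof.* Along such a sequence $j/M\to1/2$, and we may assume $j\le m$. As a function of $\sqrt M(p-p_j)$, the density $B_j'/\sqrt M$ converges locally uniformly, with all derivatives, to a centered normal density. Hence, near $v=0$ and with all $v$-derivatives, $1-2p\to0$ and

$$\ln(R_j/G_j)\to-\tfrac12\Phi^{-1}(q)^2-\ln\psi(q)=-\gamma v^2+O(v^4),\tag{6}$$

where $\Phi$ is the standard normal distribution function and $\gamma=\pi/4-2/3\approx0.119$.

We first choose $\tau$. Since $1-2p_m=1/n$ and $2B_m(1/2)-1=B_m'(1/2)/M$,

$$\frac{v_m}{B_m'(1/2)}=\frac1M-\int_0^{1/n}(1+s)(1-s^2)^{m-1}ds=\frac{\frac13-\frac12+\frac16}{M^2}+O(M^{-3}).$$

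So $v_m=O(M^{-5/2})$, and therefore $(\ln R_m)'(0)=O(M^{-5/2})$.

At $p_*$, the value of $v$ is $v_*=1-2p_*$. The mean value theorem gives $v_*-v_m=\Theta(\sqrt M)(1/n-v_*)$, so $v_*\sim1/M$. Set $\tau=-(\ln R_m)'(v_*)/(1+1/\kappa)$. By (6),

$$\tau\sim2\gamma/M,\qquad \ln\kappa=\ln R_m(v_*)=\ln G_m-(\gamma+o(1))M^{-2}.\tag{7}$$

We must show that $\ln R_j+\tau|v|-\tau|1-2p|\le\ln\kappa$.

Suppose that $j<m$. Lemma 2 gives $|v_j|\le(1+o(1))/(12M)$ and $\ln G_j\le\ln G_m-0.8M^{-2}$. By part (ii), for large $M$,

$$\ln\frac{R_j}{G_j}+\tau|v|\le-(\gamma-o(1))v^2+\Big(\frac\pi{24}+2\gamma+o(1)\Big)\frac{|v|}M\le\frac{0.3}{M^2}.$$

Since $0.3+\gamma<0.8$, the claim follows from (7).

Suppose that $j=m$, and put $\Lambda(v)=\ln R_m-\tau(1-2p)$. It suffices to show $\Lambda(v)+\tau|v|\le\ln\kappa$. On a fixed neighborhood of 0 we have $\Lambda''\le-\gamma$ and $\Lambda'''=O(1)$. Also, $\Lambda'(0)=\tau/B_m'+O(M^{-5/2})$ is positive and of order $M^{-3/2}$.

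By the choice of $\tau$, the concave function $\Lambda(v)+\tau v$ is stationary at $v_*$, where it equals $\ln\kappa$. This settles $v\ge0$. The maximum of $\Lambda(-v)+\tau v$ over $v\ge0$ in the neighborhood occurs at some $v=O(1/M)$. There $\Lambda(v)-\Lambda(-v)=2v\Lambda'(0)+O(v^3)\ge0$, which settles the other sign. ∎

### C. Arbitrary Fusion Rules

Put $\Psi=\psi$ for odd $M$. We now allow the children of an agent to have different message distributions.

**Proposition 4.** *There is an $M_0$ such that the following holds for all $M\ge M_0$. Let $X_i\sim\mathrm{Bernoulli}(p_i)$ be independent, let $f:\{0,1\}^M\to[0,1]$, and let $q=\mathbb Ef(X_1,\dots,X_M)$. Then*

$$\sum_{i=1}^M\Psi(p_i)\Big|\frac{\partial q}{\partial p_i}\Big|\le\kappa\Psi(q).\tag{8}$$

Appendix B proves this by showing that an extremal counterexample would have all $p_i$ exactly equal. We enlarge $M_0$ so that $\Psi\ge\psi/2$.

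**Theorem 3.** *Suppose that $M\ge M_0$, or that $M$ is odd and the strategy is level-uniform. Then, at every height,*

$$1-2P_N\le2N^{1/\rho_M}\int_x^{x+\delta}\frac{ds}{\psi(s)}.$$

*Proof.* Fix the strategy, and let the leaves send 1 with probability $s$. Let $q(s)$ be the probability that a given agent at level $k$ sends 1. We claim that

$$|q'(s)|\le\kappa^k\,\Psi(q(s))/\Psi(s).$$

This holds at the leaves. For $M\ge M_0$, it passes from the children to the parent by the chain rule and (8).

In the level-uniform case the children share one function $p(s)$, so we only need $\psi(p)|dq/dp|\le\kappa\psi(q)$ for each rule $f$. Here $p\bar p\,dq/dp=\mathrm{Cov}(\sum_iX_i,f)$. For given $q$, this covariance is maximized by a mixture of two adjacent threshold rules, counting the constant rules as thresholds. Proposition 2 and the concavity of $\psi$ give the upper bound. Replacing $f$ by $1-f$ gives the lower bound.

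Finally, integrate the claim at the root over $[x,x+\delta]$, using $\Psi\le1$ and $\kappa^k=N^{1/\rho_M}$. ∎

Together with Theorem 1, this gives the following.

**Corollary 1.** *For $M\ge M_0$, we have $N^*=\Theta(\delta^{-\rho_M})$. For every odd $M$, we have $N^{\rm u}=\Theta(\delta^{-\rho_M})$.*

### D. Suboptimality of the Bayesian Test

**Theorem 4.** *For every odd $M$, we have $\chi_M<\ln\kappa_M$. As $M\to\infty$ through all integers,*

$$\ln\kappa_M-\chi_M=\frac{\pi-2}{6\pi M}+O(M^{-3/2}).$$

*Proof.* The function $\ln\psi$ is $\mu$-integrable, so invariance gives $\chi_M=\int\ln\big(\psi T'/(\psi\circ T)\big)\,d\mu$. Proposition 2 now proves the first claim.

Let $M$ be large. By (3) and (4), on $I_j$ with $1<j<M$,

$$|T-\tfrac12|\le\frac{\max B_j'}M\le\sqrt{\frac{M-1}{2\pi(j-1)(M-j)}}.$$

Almost every orbit reaches one of these branches. One step later it is in $[0.09,0.91]$, and from the next step on it stays in a window $|p-1/2|=O(M^{-1/2})$. This window therefore supports $\mu$.

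For $p\in I_j$ in the window, put $u=Mp-j+1/2\in(-1/2,1/2)$. Stirling's formula and (4) give, uniformly,

$$\ln T'(p)=\tfrac12\ln\frac{2M}\pi+\frac{1-8u^2}{4M}+2(p-\tfrac12)^2+O(M^{-3/2}),$$

$$T(p)-\tfrac12=u\sqrt{\frac2{\pi M}}+O(M^{-1}).$$

For any invariant probability measure $\mu'$ on the window, $(p-1/2)^2$ and $(T(p)-1/2)^2$ have the same integral. Hence

$$\int\ln T'\,d\mu'=\tfrac12\ln\frac{2M}\pi+\frac1{4M}-\frac{2-4/\pi}{M}\int u^2\,d\mu'+O(M^{-3/2}).\tag{9}$$

The set $\{p_*,\bar p_*\}$ is a periodic orbit of $T$. On it, $T'=\kappa$ and $T-1/2=O(1/M)$, so $u^2=O(1/M)$.

It remains to find $\int u^2d\mu$. The density $g$ of $\mu$ satisfies $g=\sum_j(g\mathbf 1_{I_j}/T')\circ B_j^{-1}$. As in [15], the total variation $V$ of the $j$th term is at most $2V_{I_j}(g/T')+2M\int_{I_j}g/T'$. Since $T''/T'=O(1)$ on the window,

$$V(g)\le\frac2\lambda V(g)+\frac{2M}\lambda+O(1).$$

Thus $V(g)=O(\sqrt M)$. The mean of $u^2$ on each branch is $1/12$, so $|\int u^2d\mu-1/12|\le V(g)/M=O(M^{-1/2})$. Subtracting the two instances of (9) completes the proof. ∎

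**Corollary 2.** *Let $M$ be odd, or even and sufficiently large. There is a $c_M>0$ such that, for almost every $x$, we have $N^{\rm B}/N^{\rm u}\ge\delta^{-c_M}$ for all small $\delta$.*

**Remark 1.** Above level 1, the strategy of Theorem 1 follows a periodic orbit of the Bayesian map. This orbit is unstable. Bayesian agents follow it in special cases, such as odd $M$ with $\alpha_0=\beta_0$, but almost every starting point leads to $\mu$ instead.

**Remark 2.** For $M=3$, almost every orbit is eventually confined to $[7/27,0.4065]$ and its mirror image. Since $T^2(0.4065)<1/3$, at least one level in three uses OR or AND. At those levels, the formula in (5) gives $R_j<1.415$. Hence $\chi_3\le\frac13\ln1.415+\frac23\ln1.5$. The Bayesian exponent is therefore at least $2.84$, against $\rho_3\approx2.71$.

## VI. Concluding Remarks

For weak signals and every large branching factor, majority with alternating tie-breaking attains the optimal order of growth after one recentering step. Agents who minimize their own error probabilities typically need polynomially more leaves.

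We have not proved optimality among all strategies for $M<M_0$, or among level-uniform strategies for even $M<M_0$. We expect both to hold. It would also be interesting to know whether an unbalanced tree of the same fan-in can do better.

## Appendix A: Proof of Lemma 2

Write $w=p\bar p$, $\ell=n(p_j-p)$, and $\zeta=(j-1)\bar p-(M-j)p$. Then $B_j''/B_j'=\zeta/w$ and $d/dv=(2B_j')^{-1}d/dp$. In particular, $G'=2(4w)^{-1/3}\ell$.

*(i)* For $h=G^{3/2}$, differentiation gives

$$h'=3(B_j')^{1/2}\ell,\qquad h''=\tfrac32(B_j')^{-1/2}\Big(\frac{\zeta\ell}{2w}-n\Big),$$

$$h'''=-\frac{3\ell\,\big[\zeta^2+2(j-1)\bar p^{\,2}+2(M-j)p^2\big]}{16\,(B_j')^{3/2}w^2}.$$

So $h''$ first decreases and then increases. Suppose that $R_j$ has a local maximum of value $r$, and let $D=r^{3/2}(1-v^2)-h$. At that point $D=D'=0\le D''$. The set $\{D''\ge0\}$ is an interval, and $D\ge0$ on it by convexity. On each remaining interval, $D$ is concave with nonnegative end values, since $D(\pm1)=0$. Hence $D\ge0$ everywhere.

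*(ii)* We have

$$-GG''=(4w)^{1/3}\Big(n+\frac{(1-2p)\ell}{3w}\Big),\qquad \frac{d}{dp}(-GG'')=-\frac{2(4w)^{1/3}(1-w)\,\ell}{9w^2}.$$

Thus $-GG''$ is least at $p_j$, where it equals $A=\pi G_j^2/(2W_j^2)$. This proves the first bound. Integrating $G''\le-A/G$ from the maximum gives $(G')^2\ge2A\ln(G_j/G)$ on both sides. Therefore

$$1\pm v_j\le\int_0^{G_j}\frac{dG}{\sqrt{2A\ln(G_j/G)}}=W_j.$$

*(iii)* Let $\vartheta(z)$ be the remainder in Stirling's formula for $\ln\Gamma(z)$, so that $\frac1{12z}-\frac1{360z^3}<\vartheta(z)<\frac1{12z}$. Substituting (1) into the definition of $W_j$ gives $\ln W_j=\sigma_{1/3}(j)+\sigma_{1/3}(l)-\sigma_{2/3}(j+l)$, where

$$\sigma_c(z)=(z-\tfrac12)\ln\Big(1-\frac cz\Big)+c-\vartheta(z)=\sum_{i\ge1}\Big(\frac1{2i}-\frac c{i+1}\Big)\Big(\frac cz\Big)^i-\vartheta(z).$$

For $c=1/3$, the coefficients are $1/3$, $5/36$, and then at most $1/12$. Hence $\sigma_{1/3}(z)\le\frac1{36z}+\frac1{50z^2}$ for $z\ge2$. For $c=2/3$, they are $1/6$, $1/36$, $0$, and then at least $-1/24$. Hence $\sigma_{2/3}(z)\ge\frac1{36z}$ for $z\ge4$.

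*(iv)* By (1), $\ln(G_{j+1}/G_j)=\phi(j)-\phi(M-j)$, where $\phi(z)=\int_{-1/3}^{2/3}\ln(1+s/z)\,ds$. For $z\ge2$,

$$-z^2\phi'(z)=\frac16-\int_{-1/3}^{2/3}\frac{s^2}{z+s}\,ds\ge\frac16-\frac1{15}=\frac1{10}.$$

Integrating $-\phi'$ from $j$ to $M-j$ proves the claim. ∎

## Appendix B: Proof of Proposition 4

Let $w_i=\Psi(p_i)/(p_i\bar p_i)$, $Y_i=w_i(X_i-p_i)$, and $S=\sum_iY_i$, with $Y_i=0$ if $p_i\in\{0,1\}$. Then

$$\mathbb E[Y_if]=\Psi(p_i)\frac{\partial q}{\partial p_i},\qquad \mathbb EY_i^2\le4(4p_i\bar p_i)^{1/3},\qquad \mathbb E|Y_i|^3\le16.\tag{10}$$

Since $\Psi$ is symmetric, we may complement inputs to make all the partial derivatives nonnegative. So it suffices to prove $\mathbb E[Sf]\le\kappa\Psi(q)$.

Suppose this fails for infinitely many $M$. For large $M$, the function $\Psi$ is concave. Let $t$ be a supergradient of $\kappa\Psi$ at $q$. Then

$$\mathbb E(S-t)_+\ge\mathbb E[(S-t)f]>\max_s\{\kappa\Psi(s)-ts\}.$$

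Replace $(p_i)$ by a maximizer of the continuous function $\mathbb E(S-t)_+$ on $[0,1]^M$, and replace $f$ by $\mathbf 1\{S>t\}$. The displayed inequality shows that this is still a counterexample. Below, $M\to\infty$, and we relabel children and pass to subsequences freely.

*Step 1: Most $p_i$ are near $1/2$.* Let $Z=S/(2\sqrt M)$. Assume that $\mathbb EZ^2\to\sigma^2\le1$ and $q\to q_0$. By (10) and Lindeberg's replacement argument, $Z$ converges to $\mathcal N(0,\sigma^2)$ in law and in third absolute moment. So $|Z|^3$ is uniformly integrable.

If $q_0=0$, Hölder's inequality gives $\mathbb E[Zf]=o(q^{2/3})$, contrary to $\mathbb E[Sf]>\kappa\Psi(q)$. The case $q_0=1$ is excluded in the same way, using $1-f$. Otherwise, since $\kappa\sim\sqrt{2M/\pi}$, passing to the limit gives

$$(4q_0\bar q_0)^{2/3}\le\sigma e^{-\Phi^{-1}(q_0)^2/2}\le\sigma(4q_0\bar q_0)^{\pi/4}.$$

The second step is Pólya's inequality $(2\Phi(z)-1)^2\le1-e^{-2z^2/\pi}$ [18]. Since $\pi/4>2/3$, we get $q_0=1/2$ and $\sigma=1$. Hence $t=o(\sqrt M)$. By (10), all but $o(M)$ of the $p_i$ tend uniformly to $1/2$.

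*Step 2: The sum is locally periodic.* Fix an integer $L$. Let $\nu_M$ be $\sqrt M$ times the law of $t-\sum_{i>L}Y_i$, and let $\varphi_M$ be the characteristic function of this variable. Choose a set $\mathcal A$ of $\lceil M/2\rceil$ indices $i>L$ on which $p_i\to1/2$ uniformly, so that $w_i\to4$. By the arithmetic–geometric mean inequality,

$$|\varphi_M(\theta)|\le\prod_{i\in\mathcal A}e^{-2p_i\bar p_i\sin^2(w_i\theta/2)}\le\frac1{|\mathcal A|}\sum_{i\in\mathcal A}e^{-(M/5)\sin^2(w_i\theta/2)}.$$

So the measures $\sqrt M|\varphi_M(\theta)|\,d\theta$ are locally bounded and concentrate on $\frac\pi2\mathbb Z$. Let $g$ be a Schwartz function with compactly supported Fourier transform. Fourier inversion gives three facts.

- The integrals $\int g(r+a)\,d\nu_M(r)$ are bounded uniformly in $a$ and $M$.
- We have $\int[g(r+4)-g(r)]\,d\nu_M(r)\to0$.
- If the transform is supported in $(-1,1)$, then $\int g\,d\nu_M\to c\int g$ with $c=(8\pi)^{-1/2}$. This uses Step 1 and dominated convergence.

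Taking $g\ge\mathbf 1_{[0,1]}$ in the first fact bounds the $\nu_M$-mass of unit intervals uniformly. Along a subsequence, $\nu_M$ thus converges vaguely to a 4-periodic measure $\nu$ of mean density $c$. Write $\nu=c(1+\Pi'')$ in the sense of distributions, with $\Pi$ continuous and 4-periodic. Since $\Pi''\ge-1$, the function $\Pi$ is 4-Lipschitz.

*Step 3: All $p_i$ are near $1/2$.* Put $U=Y_1+\dots+Y_L$ and $k_U(r)=\mathbb E(U-r)_+-(-r)_+$. Our values $p_1,\dots,p_L$ maximize $\int k_U\,d\nu_M$. For every choice of these values, $k_U$ is 1-Lipschitz, and (10) gives $0\le k_U(r)\le C_L/(1+r^2)$. Uniformly over all choices, therefore,

$$\int k_U\,d\nu_M=\int k_U\,d\nu+o(1)=c\,[\,Q(U)-\Pi(0)\,]+o(1),$$

where $Q(U)=\frac12\mathbb EU^2+\mathbb E\Pi(U)$. The last equality is Taylor's formula with $\mathbb EU=0$.

Consider the competing choice $p_1=\dots=p_L=1/2+z/L$, with $|z|\le L/4$. It gives $\tilde U=\tilde w(K-L/2-z)$, where $K$ is binomial and $\tilde w=4+O(z^2/L^2)+o(1)$. By maximality, the actual $U$ satisfies

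$$Q(U)\ge Q(\tilde U)-o(1)\ge2L+\Pi(-2L-4z)-Cz^2/L-o(1),\tag{11}$$

with $C$ an absolute constant.

Suppose that $|p_1-1/2|\ge\eta>0$ along a subsequence. By (10), $Q(U)\le2L+\max\Pi-\eta'$, where $\eta'>0$ depends only on $\eta$. Take $L>\max\{4,C/\eta'\}$, and choose $z\in[0,1]$ so that $-2L-4z$ maximizes $\Pi$. This contradicts (11). Hence $\max_i|p_i-1/2|\to0$.

Now take $L=2$, with any two children labeled 1 and 2. Then $Q(U)\to4+\Pi(0)$, so (11) gives $\Pi(-4z)\le\Pi(0)+Cz^2$ for small $z$ of either sign. An atom of $\nu$ at 0 would give $\Pi$ a convex corner there. So $\nu$ has no atom on $4\mathbb Z$.

*Step 4: All $p_i$ are equal.* We perturb two parameters at a time, in the spirit of Hoeffding [19]. Suppose that $p_1=p+d$ and $p_2=p-d$ with $d>0$ along a subsequence. By Step 3, $p\to1/2$ and $d\to0$. Let $F_r(p_1,p_2)=\mathbb E(Y_1+Y_2-r)_+$, put $s_\pm=p\pm d/3$, and define

$$\Delta(r)=\tfrac12F_r(s_+,s_+)+\tfrac12F_r(s_-,s_-)-F_r(p_1,p_2).$$

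Maximality gives $\int\Delta\,d\nu_M\le0$. The four values of $Y_1+Y_2$ tend to $-4,0,0,4$, and we bound $\Delta(r)$ according to the position of $r$ among them.

(a) If $r$ is outside their range, then $F_r(p_1,p_2)=(-r)_+$. So $\Delta(r)\ge0$ by Jensen's inequality.

(b) If $r$ is between the two middle values, then $r=o(1)$, and $F_r(p_1,p_2)=\Psi(p_i)-rp_i$ for $i=1$ or $2$. For equal parameters $s$, the middle value is $\xi(s)=\Psi(s)(1-2s)/(s\bar s)$. Adding the outcome $(0,1)$ to the event $\{X_1=1\}$, or removing $(1,0)$ from it, shows that

$$F_r(s,s)\ge\Psi(s)-rs+s\bar s\,|\xi(s)-r|.$$

On $[p-d,p+d]$, the slope of $\Psi(s)-rs$ is $o(1)$, and the slope of $\xi$ tends to $-8$. Hence $\Delta(r)\ge(2/3-o(1))d\ge0$.

(c) Suppose that $r$ is between the two largest values. The event $\{X_1=X_2=1\}$ gives $F_r(s,s')\ge s'\Psi(s)+s\Psi(s')-rss'$, with equality at $(p_1,p_2)$. On $[p-d,p+d]$ we have $\Psi'=o(1)$, and $\Psi''\le-16/3+o(1)$ as a distribution, because the corner at $1/2$ is concave. Therefore

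$$\begin{aligned}\Delta(r)&\ge p\,[\Psi(s_+)+\Psi(s_-)-\Psi(p_1)-\Psi(p_2)]-\tfrac{10}9rd^2-o(d^2)\\&\ge d^2\Big(\frac{64}{27}-\frac{10}9|r|-o(1)\Big).\end{aligned}$$

Complementing both inputs gives the same final bound between the two smallest values.

All these bounds are uniform in $r$. Since $\nu$ has no atom on $4\mathbb Z$, we may pass to the limit and pair each $r\in(0,4)$ with $r-4$:

$$\liminf\frac1{d^2}\int\Delta\,d\nu_M\ge\int_{(-4,4)}\Big(\frac{64}{27}-\frac{10}9|r|\Big)d\nu=\frac8{27}\,\nu\big((0,4)\big)>0.$$

This contradicts maximality.

Thus, for large $M$, all $p_i$ equal one value $p$, and $f$ is a threshold rule $j$. Moreover $p\to1/2$ and $B_j(p)\to1/2$. The counterexample now reads $\Psi(p)B_j'(p)>\kappa\Psi(B_j(p))$. This contradicts Proposition 2 for odd $M$ and Proposition 3 for even $M$. ∎
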